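# Dependent Randomized Rounding for $k$ Matroids: The Sharp Threshold for Swap Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chekuri, Vondrák and Zenklusen showed that a point $x$ of a matroid polytope can be rounded to an independent set $X$ by a *swap process*, a martingale whose steps raise at most one coordinate and lower at most one. This gives $\mathbf E[X]=x$, negative correlation, and $\mathbf E[f(X)]\ge F(x)$ for every submodular $f$ with multilinear extension $F$. For two matroids, the last two guarantees were obtained only on classes of equivalent elements.**

**We extend the full one-matroid theorem, in polynomial time, to the intersection of any $k$ matroids, provided that $x$ lies in each matroid polytope scaled by $\alpha_k=(k-1)^{k-1}/k^k$. Here $\alpha_1=1$ and $\alpha_2=1/4$. The constant is sharp for every $k$: above it there are instances with no swap process and no negatively associated rounding. Among arbitrary roundings with pairwise negative correlation it is optimal within a factor of $e$. We also show that, for an integer $1/\varepsilon\ge2$, one matroid polytope may be scaled by $(1-\varepsilon)^2$ if $k$ others are scaled by $(1-\varepsilon)\varepsilon^2/k$. For swap processes the latter scale is optimal up to the factor $1-\varepsilon$.**

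## I. Introduction

Independent randomized rounding [15] preserves expectations and comes with Chernoff bounds, but it does not respect hard constraints. Dependent rounding tries to keep the bounds while always producing a feasible solution. It was developed for cardinality constraints by Srinivasan [19], for bipartite degree constraints by Gandhi et al. [9], and for matroids in [4], [6].

The matroid theorem of Chekuri, Vondrák and Zenklusen [6, Theorem II.1] rests on one property of their swap rounding algorithm. The fractional point moves as a martingale, and each step raises at most one coordinate and lowers at most one [6, Lemma VI.2]. We call such a martingale a *swap process*. Its output is negatively correlated, and for every submodular function it is at least as good in expectation as independent rounding. Harvey and Olver [10] derived submodular lower tails and matrix Chernoff bounds from steps of the same kind.

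These guarantees cannot hold throughout a matroid intersection polytope. The point $1/2$ on an even cycle has only one rounding to a matching, and that rounding is far from negatively correlated. Accordingly, the two-matroid theorem of [6] concerns only sets of elements that are equivalent in one of the matroids. How much of the polytope has to be given up to recover the one-matroid theorem on all coordinates? What happens with three or more matroids?

**Our contribution.** For swap processes we answer both questions exactly. Let $P(\mathcal M)$ be the independent set polytope of $\mathcal M$, and put
$$\alpha_k=\frac{(k-1)^{k-1}}{k^k}>\frac1{ek}\qquad(\alpha_1=1).$$

**Theorem I.1.** *For $k\ge1$ and $\alpha>0$, the following are equivalent.*

1. *For all matroids $\mathcal M_1,\dots,\mathcal M_k$ on a common ground set, every $x\in\alpha\bigcap_aP(\mathcal M_a)$ can be rounded to a common independent set by a swap process.*
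2. *$\alpha\le\alpha_k$.*

The case $k=1$ is the theorem of [6], which we use and do not reprove. For $k\ge2$ we introduce a polynomial-time procedure called *relay rounding*. It keeps a feasible set $I$, a residual fractional vector that only decreases, and one further element, the *holder*, which may carry a large weight. Making room for the holder in the $k$ matroids displaces some residual mass, and this mass is randomly concentrated on the next holder.

The exact constant comes from separating two kinds of displaced mass. Mass parallel to the holder, after $I$ is contracted, has to compete with it. In return, a winner from this mass inherits the room already made in that matroid. Other mass need not inherit any room, but it can coexist with the holder.

**Negative correlation.** The upper bound comes from Shearer's criterion for the Lovász Local Lemma [18]. For stable sets of a graph, we show that this criterion characterizes both the points that a swap process can round and the means of negatively associated distributions. If only pairwise negative correlation is required, we show that the threshold lies between $\alpha_k$ and $1/k$. We do not determine it.

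**Discussion of prior techniques.** For two matroids and for matchings, [7] gives a rounding with mean $(1-\gamma)x$ and Chernoff-type bounds for *linear* functions, with exponents proportional to $\gamma$. Its marginals are larger than ours, but our bound of $1/k$ rules out negative correlation for any such rounding when $\gamma<1/2$. Iterated rounding can also be combined with linear concentration [3], and it can handle several matroids with bounded violation [13].

For general $k$, contention resolution schemes [8], [2] prune an independent sample. The closest result is that of Adamczyk, Arndt, Moseley, Pruhs and Zlatin [1]. For $x\in\bigcap_aP(\mathcal M_a)$ and normalized monotone submodular $f$, they prove a lower tail relative to $F(x)/(k+1)$. Our benchmark is $F(\alpha_kx)$, and for $k\ge2$ the two are incomparable. Theirs is larger for linear functions, by a factor less than $e$. Ours is larger by nearly $k+1$ for coverage functions in which every point is covered by mass much greater than $k$.

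To our knowledge, no earlier rounding for two or more general matroids, at a scale depending only on $k$, gives negative correlation on all subsets together with $\mathbf E[f(X)]\ge F(\mathbf E[X])$ for all real-valued submodular $f$. The latter property is called *submodular dominance* in [14].

**Organization.** Section II states the results and Section III gives two applications. Section IV describes and analyzes relay rounding. Section V treats the case where one matroid is nearly tight. Section VI proves the concentration bounds and the impossibility results.

### A. Preliminaries

**Matroids and matchoids.** The ground set is $N$, with $n=|N|$. We identify sets with their indicator vectors, write $z(S)=\sum_{j\in S}z_j$, and denote unit vectors by $\mathbf e_j$.

A *$k$-matchoid* on $N$ is a family of matroids $\mathcal M_a$, with ground sets $N_a\subseteq N$ and rank functions $r_a$, such that $A(j)=\{a:j\in N_a\}$ has between $1$ and $k$ members for every $j$. A set $I$ is *feasible* if $I\cap N_a$ is independent in $\mathcal M_a$ for every $a$. The polytope of the matchoid is
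$$P=\{x\in\mathbb R^N: x|_{N_a}\in P(\mathcal M_a)\text{ for all }a\}.$$
Examples are intersections of $k$ matroids and $b$-matchings in $k$-uniform hypergraphs.

We use the following theorem of Edmonds; see [16, Chapter 44].

**Lemma I.2.** *Let $\mathcal M$ be a matroid on $N$ with rank function $r$, let $c>0$, and let $u\in\mathbb R^N_+$. All maximal vectors of $\{z\in cP(\mathcal M):z\le u\}$ have the same coordinate sum, namely $\min_S\big(c\,r(S)+u(N\setminus S)\big)$.*

**Swap processes.** A *swap direction* is a vector with at most one positive and at most one negative coordinate.

**Definition I.3.** *A* swap process *from $x$ is a sequence $\mathbf X_0=x,\mathbf X_1,\dots,\mathbf X_\tau$ of finitely supported random vectors in $[0,1]^N$ such that $\mathbf E[\mathbf X_{t+1}\mid\mathbf X_t]=\mathbf X_t$, every increment is a swap direction, and the output $X=\mathbf X_\tau$ is integral. The point $x$ is* swap-roundable *if some swap process from $x$ always has a feasible output.*

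A process that finishes early is padded with zero steps. Every point of a single matroid polytope is swap-roundable in polynomial time [6, Section IV and Lemma VI.3]. The statement there is for bases; for independent sets one adds dummy elements and ignores their coordinates.

**Submodular functions and negative dependence.** The multilinear extension of $f$ is $F(x)=\mathbf E[f(\hat x)]$, where $\hat x$ is the independent rounding of $x$. A random set $X$ with mean $x$ is *negatively correlated* if, for all $T$,
$$\Pr[T\subseteq X]\le\prod_{j\in T}x_j\quad\text{and}\quad\Pr[T\cap X=\emptyset]\le\prod_{j\in T}(1-x_j).$$
It is *negatively associated* if nondecreasing functions of disjoint sets of coordinates always have nonpositive covariance.

**Algorithmic issues.** Matroids are given by rank oracles, inputs are rational, and we may toss coins with rational bias. Submodular minimization takes polynomial time, and hence so does greedily extending a vector to a maximal one in Lemma I.2 [16].

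## II. Our Results

**Rounding for $k$ matroids.** The main theorem holds for all matchoids.

**Theorem II.1.** *Let $P$ be the polytope of a $k$-matchoid. Every $x\in\alpha_kP$ is swap-roundable in polynomial time.*

The output therefore has the guarantees of [6, Theorems II.1 and II.2] on the whole ground set, together with the sharper and matrix bounds of [10]. The constants in the exponents do not depend on $k$.

**Corollary II.2.** *The output $X$ of any swap process from $x$, and in particular that of Theorem II.1, has the following properties.*

1. *$\mathbf E[X]=x$, and $X$ is negatively correlated.*
2. *$\mathbf E[f(X)]\ge F(x)$ for every submodular $f:2^N\to\mathbb R$.*
3. *If $f\ge0$ is monotone submodular with marginal values in $[0,1]$, and $\delta\in[0,1)$, then*
$$\Pr[f(X)\le(1-\delta)F(x)]\le e^{-F(x)\delta^2/2}.$$
4. *Let $Z=\sum_jX_jB_j$ for symmetric $m\times m$ matrices $0\preceq B_j\preceq\mathrm{Id}$. (The case $m=1$ is that of linear functions.) For $\mu\ge\lambda_{\max}(\mathbf E[Z])$ and $\delta\ge0$,*
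$$\Pr[\lambda_{\max}(Z)\ge(1+\delta)\mu]\le m\left(\frac{e^\delta}{(1+\delta)^{1+\delta}}\right)^\mu .$$
*For $0\le\mu\le\lambda_{\min}(\mathbf E[Z])$ and $\delta\in[0,1)$,*
$$\Pr[\lambda_{\min}(Z)\le(1-\delta)\mu]\le m\,e^{-\mu\delta^2/2}.$$

We prove Theorem II.1 in a local form that lets the matroids carry different loads. Its product condition is a matroid analogue of the one in the clique local lemma of Kolipaka, Szegedy and Xu [12].

**Theorem II.3.** *Given a matchoid, let $c_a\in(0,1]$ satisfy $\sum_{a\in A(j)}c_a\le2$ for all $j$, and put $\theta_j=\prod_{a\in A(j)}(1+c_a)^{-1}$. If $z|_{N_a}\in c_aP(\mathcal M_a)$ for all $a$, then $(\theta_jz_j)_{j\in N}$ is swap-roundable in polynomial time.*

To deduce Theorem II.1 for $k\ge2$, take $c_a=1/(k-1)$ and $z_j=x_j/\theta_j$. Since $\theta_j\ge(1-1/k)^k=\alpha_k/c_a$, the hypothesis on $z$ holds. A $1$-matchoid is a single matroid.

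**One nearly tight matroid.** When the other constraints are light, one matroid needs almost no scaling.

**Theorem II.4.** *Let $1/\varepsilon\ge2$ be an integer, $\mathcal M_0$ a matroid on $N$, and $P'$ the polytope of a $k$-matchoid on $N'\subseteq N$. Suppose that*
$$x\in(1-\varepsilon)^2P(\mathcal M_0)\quad\text{and}\quad x|_{N'}\in\frac{(1-\varepsilon)\varepsilon^2}{k}P'.$$
*Then a swap process rounds $x$ to a set that is independent in $\mathcal M_0$ and feasible for the matchoid, in time polynomial in the input size and $1/\varepsilon$.*

**Limits of rounding.** For a graph $G$ on $N$ and $S\subseteq N$, let
$$q_S(x)=\sum_{T\subseteq S,\ T\text{ stable}}\ \prod_{j\in T}(-x_j).$$

**Theorem II.5.** *Let the feasible sets be the stable sets of $G$, and let $x\in[0,1]^N$. The following are equivalent.*

1. *$x$ is swap-roundable.*
2. *$x$ is the mean of a negatively associated random stable set.*
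3. *$q_S(x)\ge0$ for all $S\subseteq N$.*

Condition 3 is the non-strict form of Shearer's criterion. Theorems II.1 and II.5 show that negatively associated roundings exist at scale $\alpha_k$ for matchings in $k$-uniform hypergraphs. We do not claim negative association for general matroids.

**Theorem II.6.** *Let $k\ge2$, and let $\mathcal M_1,\dots,\mathcal M_k$ range over all partition matroids with unit capacities on a common ground set.*

1. *Let $\lambda_1,\dots,\lambda_k>0$. Suppose that every $x\in[0,1]^N\cap\bigcap_a\lambda_aP(\mathcal M_a)$ is swap-roundable or is the mean of a negatively associated random feasible set. Then there are $\beta_a\in[0,1]$ with $\lambda_a=\beta_a\prod_{b\ne a}(1-\beta_b)$ for all $a$.*
2. *Suppose that every $x\in[0,1]^N\cap\alpha\bigcap_aP(\mathcal M_a)$ is the mean of a random feasible set with pairwise nonpositive covariances. Then $\alpha\le1/k$.*

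If all $\lambda_a$ equal $\alpha$, part 1 gives
$$\alpha^k=\prod_a\beta_a(1-\beta_a)^{k-1}\le\alpha_k^k.$$
For $k=1$ the necessity of $\alpha\le1$ is clear. Together with Theorem II.1, this proves Theorem I.1.

Next apply part 1 to $k+1$ matroids with scales $\lambda_0,\lambda,\dots,\lambda$, and put $\pi=\prod_{a\ge1}(1-\beta_a)$. Then $\lambda_0=\beta_0\pi$ and $k\lambda\le(1-\beta_0)(1-\pi)$. By Cauchy–Schwarz, $\sqrt{\lambda_0}+\sqrt{k\lambda}\le1$. So the second scale in Theorem II.4 cannot be raised above $\varepsilon^2/k$.

## III. Applications

**Rounding without scaling.** The scaling can be moved from the marginals to the capacities.

**Theorem III.1.** *Let $P$ be the polytope of a $k$-matchoid, $x\in P$, and $\ell=\lceil1/\alpha_k\rceil$. There is a polynomial-time swap process from $x$ whose output meets each $N_a$ in a union of $\ell$ independent sets of $\mathcal M_a$.*

*Proof:* Let $\mathcal M_a^\ell$ be the union of $\ell$ copies of $\mathcal M_a$. By the matroid union theorem [16], its polytope is $\ell P(\mathcal M_a)\cap[0,1]^{N_a}$. This polytope contains the restriction of the vector $u_j=\min\{1,x_j/\alpha_k\}$.

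Let $H=\{j:u_j=1\}$. Then $H\cap N_a$ is independent in $\mathcal M_a^\ell$, and $u|_{N_a\setminus H}$ lies in the polytope of $\mathcal M_a^\ell/(H\cap N_a)$. Apply Theorem II.1 to these contractions and to $x|_{N\setminus H}$. Then round the coordinates in $H$ one at a time. ∎

For example, a fractional $b$-matching in any graph can be rounded with exact marginals to a subgraph with degrees at most $4b$, so that Corollary II.2 holds on the entire edge set.

**Spectral covering under $k$ matroids.** A feasible set can approximate a matrix sum from both sides.

**Theorem III.2.** *Let $x$ lie in the polytope of a $k$-matchoid, and let $\delta\in(0,1)$. Let $B_j\succeq0$ be $m\times m$ matrices such that $B=\sum_jx_jB_j$ is positive definite and $B_j\preceq\frac{\alpha_k\delta^2}{3\ln(4m)}B$ for all $j$. In polynomial time we can sample a feasible set $X$ that satisfies, with probability at least $1/2$,*
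$$(1-\delta)\alpha_kB\preceq\sum_{j\in X}B_j\preceq(1+\delta)\alpha_kB.$$

*Proof:* Round $\alpha_kx$. Put $\mu=3\ln(4m)/\delta^2$, and apply Corollary II.2 to the matrices $(\mu/\alpha_k)B^{-1/2}B_jB^{-1/2}$. Here $\mathbf E[Z]=\mu\,\mathrm{Id}$, and each tail has probability at most $me^{-\mu\delta^2/3}=1/4$. ∎

## IV. Relay rounding for $k$ matroids

In this section we prove Theorem II.3.

**Lotteries.** Suppose that $y=b+\sum_ip_ih_i\mathbf e_{j_i}$, where $p$ is a probability vector and $h_i\ge0$. A *lottery* moves from $y$ to $b+h_i\mathbf e_{j_i}$ with probability $p_i$. We call the triples $(p_i,h_i,j_i)$ its *tickets*. Tickets may share an element, and they may have $h_i=0$. The next lemma is a weighted form of the pairwise merging in [19], [6].

**Lemma IV.1.** *A lottery with $L$ tickets can be carried out by at most $L-1$ mean-zero steps in swap directions.*

*Proof:* Discard tickets of probability zero. Replace tickets 1 and 2 by one ticket of probability $p_1+p_2$, which inherits $(h_i,j_i)$ with probability $p_i/(p_1+p_2)$. The represented point moves by $p_2\Delta$ or by $-p_1\Delta$, respectively, where $\Delta=h_1\mathbf e_{j_1}-h_2\mathbf e_{j_2}$. This is a mean-zero step in a swap direction. Repeat until one ticket remains. Ticket $i$ survives with probability $p_i$. ∎

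**The state.** The algorithm keeps a set $I$, a residual vector $z\ge0$, and possibly a holder $v$ with weight $w\ge0$. The state represents the point
$$y=\mathbf 1_I+\sum_j\theta_jz_j\mathbf e_j+\theta_vw\,\mathbf e_v,$$
where the last term is absent if there is no holder.

For feasible $I$ and $S\subseteq N_a$, let $r_a^I(S)=r_a(S\cup(I\cap N_a))-|I\cap N_a|$. This is the rank function obtained by contracting $I$ and keeping its elements as loops. Call $j$ *addable* if $r_a^I(\{j\})=1$ for all $a\in A(j)$. When $A(j)\neq\emptyset$, this means that $j\notin I$ and $I+j$ is feasible. The *slack* of $j$ in $\mathcal M_a$ is
$$\sigma_a(j)=\min\{c_ar_a^I(S)-z(S):\ j\in S\subseteq N_a\}.$$
We maintain two invariants.

- **(I1)** $I$ is feasible, and $z(S)\le c_ar_a^I(S)$ for all $a$ and all $S\subseteq N_a$.
- **(I2)** The holder, if there is one, is addable, and $w\le\prod_{a\in A(v)}(1+\sigma_a(v))$.

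Under (I1) we have $0\le\sigma_a(j)\le c_a$, and every $j$ with $z_j>0$ is addable. Decreasing $z$ preserves both invariants.

**Lemma IV.2.** *Suppose that $(I,z)$ satisfies (I1) and $v$ is addable. In polynomial time we can find $d$ with $0\le d\le z$ such that $(I+v,z-d)$ satisfies (I1) and*
$$d(N)\le\sum_{a\in A(v)}(c_a-\sigma_a(v)).$$

*Proof:* Fix $a\in A(v)$. For $S\subseteq N_a$,
$$c_ar_a^{I+v}(S)=c_ar_a^I(S+v)-c_a\ge z(S)+\sigma_a(v)-c_a.$$
By Lemma I.2, subtracting some vector $0\le d^a\le z$ of total mass at most $c_a-\sigma_a(v)$ restores the constraints of $\mathcal M_a$ for $I+v$. Matroids outside $A(v)$ are unaffected. Let $d$ be the coordinatewise maximum of the vectors $d^a$. ∎

> Algorithm **RelayRound**$(z)$:
>
> Start with $I=\emptyset$ and no holder. While there is a holder or $z\ne0$, perform the following round.
>
> 1. *Absorb.* If there is no holder, pick $v$ with $z_v>0$ and set $w\leftarrow0$. In either case, set $w\leftarrow w+z_v$ and $z_v\leftarrow0$.
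> 2. *Parallel mass.* For each $a\in A(v)$ in turn:
>    - Let $C=\{j\in N_a:r_a^I(\{v,j\})=1\}$, $g=1+\sigma_a(v)$ and $t=z(C)$.
>    - Let $d$ equal $z$ on $C$ and $0$ elsewhere. Set $z\leftarrow z-d$.
>    - With probability $d_j/(g+t)$ for each $j$, set $(v,w)\leftarrow(j,g+t)$ and end the round. With the remaining probability, set $w\leftarrow w(g+t)/g$.
> 3. *Excess mass.* Take $d$ from Lemma IV.2 and put $s=\frac12\max\{0,d(N)-1\}$. Split $d$ into nonnegative vectors $d^{(1)},d^{(2)},d^{(3)}$ with $d^{(1)}(N)=d^{(2)}(N)=s$ and $d^{(3)}(N)\le1$. For $i=1,2$:
>    - Set $z\leftarrow z-d^{(i)}$.
>    - With probability $d_j^{(i)}$ for each $j$, set $(v,w)\leftarrow(j,1)$ and end the round. With the remaining probability, set $w\leftarrow w/(1-s)$.
> 4. *Hand over.* Add $v$ to $I$ with probability $\theta_vw$, and in either case discard it as holder. Set $z\leftarrow z-d^{(3)}$. In a fresh draw, make $(j,1)$ the holder with probability $d_j^{(3)}$ for each $j$. With the remaining probability, leave no holder.
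>
> Output $I$.

In each draw the listed outcomes are mutually exclusive.

**Lemma IV.3.** *All probabilities in RelayRound are valid, and (I1) and (I2) hold after every round.*

*Proof:* The invariants hold initially. We follow one round.

*Step 1.* Each slack $\sigma_a(v)$ rises by the old value of $z_v$. Since $A(v)\ne\emptyset$, the product in (I2) rises by at least as much as $w$.

*Step 2.* The set $C$ is the span of $v$ under $r_a^I$. Adding $C$ to a set that contains $v$ does not change its rank. Hence, both before and after $z$ is changed, the minimum defining $\sigma_a(v)$ is attained at a superset of $C$. So $1+\sigma_a(v)$ rises from $g$ to exactly $g+t$. The other slacks do not decrease, and (I2) holds if $v$ remains the holder.

If $j$ takes over, it is a non-loop parallel to $v$, so its span is also $C$. Thus $1+\sigma_a(j)=g+t$, and (I2) holds for $j$.

*Step 3.* We have $d(N)\le2$, so $s\le1/2$ and the draws are valid. A new holder had positive residual value and receives weight $1$, so it satisfies (I2).

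*Step 4.* We must show that $\theta_vw\le1$. Let $w_0$ and $\sigma_a$ be the weight and the slacks of $v$ at the start of Step 3. Then $w=w_0/(1-s)^2$, and (I2) gives
$$\theta_vw_0\le\prod_{a\in A(v)}\frac{1+\sigma_a}{1+c_a}\le1.$$
This settles the case $s=0$.

Suppose that $s>0$. Put $\eta=1-2s\in[0,1)$, $\Sigma=\sum_{a\in A(v)}\sigma_a$ and $K=\sum_{a\in A(v)}c_a$. By Lemma IV.2,
$$2-\eta=d(N)\le K-\Sigma.$$
Since $K\le2$, this also gives $\Sigma\le\eta$. Using $2^u\le1+u\le e^u$ for $u\in[0,1]$, we get
$$\theta_vw_0\le e^\Sigma2^{-K}\le\Big(\frac e2\Big)^\Sigma2^{\eta-2}\le\frac{e^\eta}4\le\frac{(1+\eta)^2}4=(1-s)^2.$$
Hence $\theta_vw\le1$.

By the end of Step 4 all of $d$ has been removed, so (I1) holds whether or not $v$ joins $I$. A new holder $j$ still had positive residual value after Step 2. It therefore lies outside the span of $v$ under $r_a^I$ for every $a\in A(v)\cap A(j)$, and it remains addable if $v$ joins $I$. Its weight is $1$, so (I2) holds. ∎

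*Proof of Theorem II.3:* Step 1 does not change $y$. Every other change of $y$ is a lottery, with the following tickets. A blank ticket has $h_i=0$.

| Draw | Tickets |
|---|---|
| Step 2 | $\big(\frac g{g+t},\,\theta_vw\frac{g+t}g,\,v\big)$ and $\big(\frac{d_j}{g+t},\,\theta_j(g+t),\,j\big)$ for each $j$ |
| Step 3 | $\big(1-s,\,\frac{\theta_vw}{1-s},\,v\big)$ and $(d_j^{(i)},\theta_j,j)$ for each $j$ |
| Step 4, first | $(\theta_vw,1,v)$ and a blank |
| Step 4, second | $(d_j^{(3)},\theta_j,j)$ for each $j$, and a blank |

Each round sets the residual value of its holder to zero, $z$ never increases, and new holders are drawn from positive residual mass. So there are at most $n$ rounds. At the end $y=\mathbf 1_I$, and $I$ is feasible.

By Lemma IV.1, $y$ follows a martingale of bounded length with increments in swap directions. Each intermediate point is a conditional expectation of the output, so it lies in $[0,1]^N$. This is the required swap process.

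Slacks are computed by submodular minimization. If $d$ is split at prefix sums, a common denominator of $z$ and the $c_a$ at most doubles in each round. The weight $w$ is reset in every round. Hence all numbers have polynomial size, and the running time is polynomial. ∎

## V. Relay rounding with one nearly tight matroid

We now prove Theorem II.4. The relay settles elements in pieces of size at most $\varepsilon$, until the support of the point is feasible for the matchoid. Swap rounding in $\mathcal M_0$ then completes the process.

Put $h=1/\varepsilon-1$, $\theta=\varepsilon(1-\varepsilon)$, $c_a=\varepsilon/k$ and $z=x/\theta$. The hypotheses say that $z\in hP(\mathcal M_0)$ and that $(\emptyset,z)$ satisfies (I1). Here (I1), $A(j)$ and addability refer only to the matchoid. Elements outside $N'$ are always addable, and Lemma IV.2 holds for them with $d=0$.

Besides $I$, $z$ and a holder of weight $w\le1$, we keep a settled vector $u$, an integer vector $U$ and a set $J$. Initially $u=U=0$, $I=J=\emptyset$, and there is no holder. The represented point is $y=u+\theta z+\theta w\mathbf e_v$.

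> Algorithm **RelayAndSwap**$(z)$:
>
> While there is a holder or $z\neq0$, perform the following round.
>
> 1. If there is no holder, pick $v$ with $z_v>0$, and set $w\leftarrow\min\{1,z_v\}$ and $z_v\leftarrow z_v-w$.
> 2. Take $d$ from Lemma IV.2 and set $z\leftarrow z-d$. With probability $d_j$ for each $j$, set $(v,w)\leftarrow(j,1)$ and end the round. Otherwise add $v$ to $I$, increase $u_v$ by $\theta w/(1-d(N))$, and discard $v$ as holder.
> 3. If $U+\mathbf e_v\notin hP(\mathcal M_0)$, add $v$ to $J$. Otherwise:
>    - Find $0\le d'\le z$ with $d'(N)\le1$ and $U+\mathbf e_v+z-d'\in hP(\mathcal M_0)$.
>    - Set $U\leftarrow U+\mathbf e_v$ and $z\leftarrow z-d'$.
>    - Make $(j,1)$ the holder with probability $d'_j$ for each $j$. With the remaining probability, leave no holder.
>
> Apply swap rounding in $\mathcal M_0$ to $u$.

*Proof of Theorem II.4:* We maintain (I1), addability of the holder, and $U+z\in hP(\mathcal M_0)$. The first two follow from Lemma IV.2, since each new holder is drawn from mass that satisfies (I1) for the current $I$.

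For the third, we must show that $d'$ exists. Extend $U+\mathbf e_v$ to a maximal vector of $hP(\mathcal M_0)$ below $U+\mathbf e_v+z$. By Lemma I.2, its coordinate sum is at least that of $U+z$. Let $d'$ be its difference from $U+\mathbf e_v+z$.

Next we show that $J$ stays independent in $\mathcal M_0$ and that no element is added to it twice. Let $T$ be the union of all sets $S$ with $U(S)=h\,r_0(S)$. By submodularity, $T$ satisfies the same equation and is a flat. It only grows over time, and $z$ vanishes on it.

When $v$ is added to $J$, the integrality of $U$ and $h$ implies that $v\in T$, so $J\subseteq T$. That round ends without a holder. Since $z$ never increases, every later holder lies outside the present $T$, and hence outside the span of the present $J$. No holder is a loop of $\mathcal M_0$. This proves the claim about $J$.

In Step 2 we have $d(N)\le\varepsilon$, so $u_v$ grows by at most $\theta/(1-\varepsilon)=\varepsilon$. Therefore, when the loop ends,
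$$y=u\le\varepsilon(U+\mathbf 1_J)\in\varepsilon(h+1)P(\mathcal M_0)=P(\mathcal M_0).$$
The support of $u$ is contained in $I$. Swap rounding thus returns a subset of $I$ that is independent in $\mathcal M_0$. All earlier changes of $y$ are lotteries, as in Section IV, so the whole procedure is a swap process.

A round that reaches Step 3 increases $U(N)+|J|$, which is at most $(h+1)n$. A round that ends in Step 2 has its holder in $N'$. For such a holder $v$, Step 2 leaves $z_v=0$, so $v$ is the holder in at most two rounds. Hence there are $O(n/\varepsilon)$ rounds. A common denominator of $z$ and the $c_a$ remains one throughout, so the running time is polynomial. ∎

## VI. Remaining proofs

### A. Concentration for swap processes

This subsection follows [6] and [10]. We include it because our steps need not preserve the sum of the coordinates.

*Proof of Corollary II.2:* Let $\Phi$ be differentiable on $[0,1]^N$ and concave along swap directions. Then
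$$\Phi(\mathbf X_{t+1})\le\Phi(\mathbf X_t)+\nabla\Phi(\mathbf X_t)\cdot(\mathbf X_{t+1}-\mathbf X_t).$$
Taking expectations gives
$$\mathbf E[\Phi(X)]\le\Phi(x).\tag{1}$$

For submodular $f$, the function $F$ is multilinear with nonpositive mixed second derivatives. So (1) applies to $-F$, which proves part 2. Part 1 follows from the martingale property and from part 2 applied to $-\prod_{j\in T}X_j$ and $-\prod_{j\in T}(1-X_j)$.

For part 3, let $t=-\ln(1-\delta)$. The marginal value of $j$ for the function $-e^{-tf}$ is
$$e^{-tf(S)}\big(1-e^{-t(f(S+j)-f(S))}\big),$$
which is nonincreasing in $S$. By part 2, $\mathbf E[e^{-tf(X)}]\le\mathbf E[e^{-tf(\hat x)}]$. For independent rounding, under our hypotheses on $f$, it is known that
$$e^{t(1-\delta)F(x)}\,\mathbf E[e^{-tf(\hat x)}]\le e^{-F(x)\delta^2/2}$$
([5]; see [10, Section 3.3]). Now apply Markov's inequality.

For part 4 we use [10, Theorem 3.12]. It states that for symmetric $L$, positive definite $C_1,C_2$ and positive semidefinite $K_1,K_2$, the function
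$$s\mapsto\operatorname{tr}\exp\big(L+\log(C_1+sK_1)+\log(C_2-sK_2)\big)$$
is concave near $0$. For a fixed real $t$, the matrices $e^{tB_j}-\mathrm{Id}$ are all positive semidefinite or all negative semidefinite. Hence Tropp's estimator [20]
$$\Phi(y)=\operatorname{tr}\exp\sum_j\log\big(\mathrm{Id}+y_j(e^{tB_j}-\mathrm{Id})\big)$$
is concave along every swap direction.

We have $\Phi(X)=\operatorname{tr}e^{tZ}$, and the $j$-th logarithm is at most $y_j(e^t-1)B_j$ in the semidefinite order. By (1) and monotonicity of the trace exponential,
$$\mathbf E[\operatorname{tr}e^{tZ}]\le\operatorname{tr}\exp\big((e^t-1)\mathbf E[Z]\big).$$
Markov's inequality with $t=\ln(1\pm\delta)$ gives both bounds. For the lower tail we also use $e^{-\delta}/(1-\delta)^{1-\delta}\le e^{-\delta^2/2}$. ∎

### B. Swap processes, negative association and Shearer's criterion

Let $\Gamma[\cdot]$ denote closed neighborhoods in $G$. We use two standard identities, both obtained by expanding the definition of $q_S$:
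$$q_S(x)=q_{S-j}(x)-x_jq_{S\setminus\Gamma[j]}(x)\qquad(j\in S),\tag{2}$$
$$q_S(tx)=\sum_{R\subseteq S}t^{|R|}(1-t)^{|S\setminus R|}q_R(x).\tag{3}$$
Since $q_\emptyset=1$, identity (3) shows that condition 3 of Theorem II.5 implies $q_S(tx)>0$ for all $S$ and all $t\in[0,1)$.

*Proof of Theorem II.5:*

*1 ⇒ 3.* The indicator of a stable set satisfies condition 3, because there $q_S\in\{0,1\}$. We argue backwards along the process. Let $y$ be a value of $\mathbf X_t$, and suppose that each possible next value $y+\Delta$ satisfies condition 3.

If $\Delta$ has two nonzero coordinates $i,j$, then
$$q_S(y+\Delta)=q_S(y)+\nabla q_S(y)\cdot\Delta+\Delta_i\Delta_j\,\partial_i\partial_jq_S(y).$$
The polynomial $\partial_i\partial_jq_S$ is either zero or $q_{S\setminus\Gamma[\{i,j\}]}$. It does not involve coordinates $i$ and $j$, so its value at $y$ equals its value at $y+\Delta$, which is nonnegative. As $\Delta_i\Delta_j<0$, we obtain
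$$0\le q_S(y+\Delta)\le q_S(y)+\nabla q_S(y)\cdot\Delta.$$
This also holds if $\Delta$ has at most one nonzero coordinate. Averaging over $\Delta$ gives $q_S(y)\ge0$.

*3 ⇒ 1.* We use $q_N$ as a potential, as in the rounding proof of Shearer's lemma in [11]. Assume first that all $q_S(x)$ are positive.

Suppose that $i,j$ are adjacent and $x_i,x_j>0$. With the other coordinates fixed, $q_N$ is affine in $(x_i,x_j)$, with two negative coefficients. Its level set through $x$ in the nonnegative quadrant is a segment in a swap direction. All $q_S$ stay positive on this segment. Indeed, at a first point where one of them vanished, all would be nonnegative, and (2) would give $q_S\ge q_N>0$. Move to a random endpoint, preserving the mean.

Each such step makes a coordinate zero. After at most $n$ steps the support is stable, and all coordinates are below $1$ because $q_{\{j\}}>0$. Round them one at a time.

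In general, apply this argument to $tx$ for $t<1$. Each resulting process is a binary tree of depth $2n$, labeled by points of the cube and by branching probabilities. The conditions on the labels are closed. A subsequential limit as $t\to1$ is therefore a swap process from $x$ with stable output.

*2 ⇒ 3.* We use Shearer's inductive comparison [18] with the inequalities reversed. Fix $t\in(0,1)$ and put $\zeta(S)=\mathbf E[(1-t)^{|X\cap S|}]>0$. For $j\in S$ and $R=S\setminus\Gamma[j]$, stability and negative association give
$$\zeta(S-j)-\zeta(S)=\mathbf E\big[tX_j(1-t)^{|X\cap R|}\big]\ge tx_j\zeta(R).$$

Let $\rho(S)=q_S(tx)/\zeta(S)$. We show that $\rho(S)\ge\rho(S-j)$, by induction on $|S|$. The inductive hypothesis gives $\rho(S-j)\ge\rho(R)\ge\rho(\emptyset)=1$. By (2),
$$q_S(tx)\ge\rho(S-j)\big(\zeta(S-j)-tx_j\zeta(R)\big)\ge\rho(S-j)\zeta(S).$$
This completes the induction and shows that $q_S(tx)>0$. Let $t\to1$.

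*3 ⇒ 2.* Identify set functions with multilinear polynomials, write $x^T=\prod_{j\in T}x_j$, and define
$$L_G(\varphi)=\sum_{T\text{ stable}}x^T\,\partial_T\varphi(0)=\sum_{I\text{ stable}}x^I\,q_{N\setminus\Gamma[I]}(x)\,\varphi(I).$$
The first expression gives $L_G(1)=1$ and $L_G(X_j)=x_j$. The second has nonnegative coefficients. So $L_G$ is the expectation for a random stable set with mean $x$. This is Shearer's distribution [18].

Let $f$ and $g$ be nondecreasing functions of the coordinates in $W$ and in $N\setminus W$, respectively. Take an edge $ij$ with $i\in W$ and $j\notin W$. Let $G'$ be $G$ without this edge, and let $G''$ be $G$ without the vertices $\Gamma[\{i,j\}]$. The stable sets of $G'$ are those of $G$ together with the sets $T+i+j$ for $T$ stable in $G''$.

Passing to $G'$ thus changes each $q_S$ by $0$ or by $x_ix_jq_{S\setminus\Gamma[\{i,j\}]}\ge0$. So $G'$, like $G''$, satisfies condition 3. Moreover,
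$$L_{G'}(fg)-L_G(fg)=x_ix_j\,L_{G''}(\partial_if\cdot\partial_jg)\ge0,$$
while the expectations of $f$ and $g$ do not change.

Delete all edges between $W$ and $N\setminus W$ in this way. In the final graph the expectation of $fg$ factorizes. Hence $L_G(fg)\le L_G(f)L_G(g)$. ∎

### C. Upper bounds on the scale

In a $k$-partite $k$-uniform hypergraph, let $\mathcal M_a$ be the partition matroid on the hyperedges that allows one hyperedge at each vertex of type $a$. The feasible sets are the matchings, that is, the stable sets of the intersection graph. Part 1 below is a version of the classical tree computation [18], [17].

*Proof of Theorem II.6:*

*Part 1.* Choose $p\in(0,1)$ so small that $D_a=\lfloor\lambda_a/p\rfloor-1\ge1$ for all $a$. Define hypertrees $H_a^h$, rooted at a vertex of type $a$, as follows. The hypertree $H_a^0$ is a single vertex. The root of $H_a^{h+1}$ lies in $D_a$ hyperedges, and each of them contains the root of a fresh copy of $H_b^h$ for every $b\ne a$.

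Vertices of type $a$ have degree at most $D_a+1$, so $p\mathbf 1\in\bigcap_a\lambda_aP(\mathcal M_a)$. By the hypothesis, Theorem II.5 and (3), all $q_S$ are positive at $p'\mathbf 1$, where $p'=(1-p)p$.

At this point, let $\phi_a^h>0$ be the value of $q$ for all hyperedges of $H_a^h$, divided by its value for the hyperedges that avoid the root. Then $\phi_a^0=1$. Splitting the matchings according to the hyperedge that covers the root gives
$$(1-\phi_a^{h+1})\prod_{b\ne a}\phi_b^h=D_ap'.$$
By induction, each $\phi_a^h$ is nonincreasing in $h$. Write its limit as $1-\beta_a\in[0,1]$. Then $\beta_a\prod_{b\ne a}(1-\beta_b)=D_ap'$. As $p\to0$, the right side tends to $\lambda_a$. A convergent subsequence of the vectors $\beta$ proves the claim.

*Part 2.* Take the complete $k$-partite hypergraph with $m$ vertices of each type, and let $x_j=\alpha m^{1-k}$ for all hyperedges $j$, with $m$ large. Distinct intersecting hyperedges $i,j$ have covariance $-x_ix_j$. All other pairs of distinct hyperedges have nonpositive covariance. Hence
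$$0\le\operatorname{Var}|X|\le\sum_jx_j\big(1-x(\Gamma[j])\big).$$
For every $j$ we have $x(\Gamma[j])=\alpha m^{1-k}\big(m^k-(m-1)^k\big)$, so this quantity is at most $1$. Letting $m\to\infty$ gives $\alpha k\le1$. ∎

## References

[1] M. Adamczyk, S. Arndt, B. Moseley, K. Pruhs and M. Zlatin. Matroid contention resolution with concentration. arXiv:2607.09268, 2026.

[2] M. Adamczyk and M. Włodarczyk. Random order contention resolution schemes. *Proc. of IEEE FOCS*, 2018.

[3] N. Bansal. On a generalization of iterated and randomized rounding. *Proc. of ACM STOC*, 2019.

[4] G. Calinescu, C. Chekuri, M. Pál and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.* 40, 2011.

[5] C. Chekuri, J. Vondrák and R. Zenklusen. Dependent randomized rounding for matroid polytopes and applications. arXiv:0909.4348, 2009.

[6] C. Chekuri, J. Vondrák and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. *Proc. of IEEE FOCS*, 575–584, 2010.

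[7] C. Chekuri, J. Vondrák and R. Zenklusen. Multi-budgeted matchings and matroid intersection via dependent rounding. *Proc. of ACM-SIAM SODA*, 2011.

[8] C. Chekuri, J. Vondrák and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM J. Comput.* 43, 2014.

[9] R. Gandhi, S. Khuller, S. Parthasarathy and A. Srinivasan. Dependent rounding and its applications to approximation algorithms. *J. ACM* 53:324–360, 2006.

[10] N. Harvey and N. Olver. Pipage rounding, pessimistic estimators and matrix concentration. *Proc. of ACM-SIAM SODA*, 2014. Numbering follows arXiv:1307.2274.

[11] N. Harvey, P. Srivastava and J. Vondrák. Computing the independence polynomial: from the tree threshold down to the roots. *Proc. of ACM-SIAM SODA*, 2018.

[12] K. Kolipaka, M. Szegedy and Y. Xu. A sharper local lemma with improved applications. *Proc. of APPROX-RANDOM*, 2012.

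[13] A. Linhares, N. Olver, C. Swamy and R. Zenklusen. Approximate multi-matroid intersection via iterative refinement. arXiv:1811.09027, 2018.

[14] F. Qiu and S. Singla. Submodular dominance and applications. arXiv:2207.04957, 2022.

[15] P. Raghavan and C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica* 7:365–374, 1987.

[16] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency.* Springer, 2003.

[17] A. Scott and A. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *J. Stat. Phys.* 118, 2005.

[18] J. B. Shearer. On a problem of Spencer. *Combinatorica* 5:241–245, 1985.

[19] A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. *Proc. of IEEE FOCS*, 588–597, 2001.

[20] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
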